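# Cloning one bit of a mixed state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a weak form of cloning. A splitter receives $n$ copies of one of two random, mutually orthogonal rank-$r$ projector states, and prepares registers for $n+k$ non-communicating receivers. Each receiver then learns both projectors and must say which state was sent. Cloning the state itself is known to take $\Theta(krd/\varepsilon)$ copies in dimension $d$. We show that cloning this one bit takes $\Omega(r^{2/3})$ copies if the average error of a receiver is at most $(k/10(n+k))^2$, and that $O(r^{2/3}\log(1/\varepsilon))$ copies give error $\varepsilon$ for every $k$. We also show that, even for $k=1$, all receivers are right with probability at most $\frac12+8(n^{19}/r)^{1/30}$. The proof uses a new Goldreich–Levin theorem for many entangled parties who receive the same challenge.

As an application, we construct unconditionally secure unclonable encryption that resists collusion. Given a bound $t$ on the number of ciphertexts, no adversary can turn $n\le t$ challenge ciphertexts into $n+1$ registers that all identify the message with advantage above $2^{-\kappa}$. For $L$-bit messages, ciphertexts have $O(\kappa+L+\log t)$ qubits, which is optimal for perfectly correct stateless schemes. The key length grows with $t$.

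## 1 Introduction

Is it easier to copy one bit carried by a quantum state than to copy the state? Fanizza, Grinko, Scharnhorst and Spilecki [FGSS26], and independently Jeon, Sohn and Oh [JSO26], showed that producing $k$ extra copies of a rank-$r$ state to fidelity $1-\varepsilon$ takes $\Theta(krd/\varepsilon)$ copies. The hard instances are the *projector states* $P/r$. The lower bound of [FGSS26] holds even if the outputs only have to pass the test $P$.

That test is fixed in advance. Someone who wants the information in a state can store it in any form and read it with any measurement. This leads to the following task.

**Bit cloning.** Let $d\ge2r$, let $(P_0,P_1)$ be a Haar-random pair of mutually orthogonal rank-$r$ projectors on $\mathbb C^d$, and let $b$ be a uniform bit.

1. A *splitter* applies a channel to $(P_b/r)^{\otimes n}$. It outputs $m=n+k$ registers of arbitrary finite dimension, where $n,k\ge1$.
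2. Each of $m$ *receivers* gets one register and a description of $(P_0,P_1)$.
3. Without communicating, each receiver guesses $b$.

The *error* of a strategy is the probability that a uniformly random receiver is wrong. Its *value* is the probability that all receivers are right. Value $1/2$ is trivial, since all receivers can output $0$.

Our first result gives the number of copies needed to clone the bit reliably.

**Theorem 1.1 (Sample complexity of bit cloning).** *There is a universal constant $c>0$ such that every strategy with error at most $(k/10m)^2$ uses $n\ge c\,r^{2/3}$ copies. Conversely, for every $k$ and every $0<\varepsilon\le1/2$, there is a strategy with value at least $1-\varepsilon$ that uses $O(r^{2/3}\log(1/\varepsilon))$ copies.*

Thus doubling the number of holders at error $1/400$ takes $\Theta(r^{2/3})$ copies, whatever the ambient dimension. Adding a single holder at error $1/(10m)^2$ takes the same number, up to a factor $O(\log r)$.

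Theorem 1.1 leaves room for strategies whose value is well above $1/2$. Our second result excludes them when $n$ is a small power of $r$.

**Theorem 1.2 (No advantage from few copies).** *For every $k\ge1$, every strategy has value at most $\frac12+8(n^{19}/r)^{1/30}$.*

For $n=k=1$, this is the *unclonable bit* problem of Broadbent and Lord [BL20], which was recently solved [ARS26, Rag26]. The pair $(P_0,P_1)$ is the key and $P_b/r$ is the ciphertext. Larger $n$ models a coalition of $n$ ciphertext holders who try to serve one more party.

We derive Theorem 1.2 from a general result that also gives an efficient encryption scheme. In the *$(t,n)$-collusion game*, a key and a bit $b$ are drawn at random. The splitter makes at most $t$ adaptive classical queries $(\mu_0,\mu_1)$, and each is answered by a fresh encryption of $\mu_b$. At most $n$ queries are *challenges*, meaning that $\mu_0\ne\mu_1$. The splitter outputs $n+1$ registers, the receivers learn the key, and they win if all of them output $b$.

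**Theorem 1.3 (Collusion-resistant unclonable encryption).** *For all $\kappa\ge3$ and $L,t\ge1$, there is a perfectly correct, stateless scheme with a classical key for $L$-bit messages, with the following properties.*

- *For every $n\le t$, computationally unbounded adversaries win the $(t,n)$-collusion game with probability at most $\frac12+2^{-\kappa}$.*
- *Ciphertexts have $O(\kappa+L+\log t)$ qubits.*
- *Key length and running time are $\mathrm{poly}(\kappa,L,t)$, and all quantum operations act on single qubits.*

*Every perfectly correct, stateless scheme with a classical key and this security has ciphertexts of $\Omega(\kappa+L+\log t)$ qubits.*

In the quantum random oracle model, the key can be made short and $t$ exponentially large (Corollary 5.1).

### 1.1 Technical overview

**An upper bound for bit cloning.** The splitter runs the unbiased tomography algorithm of [PSW25] and sends the estimate $\hat\rho$ to everyone. The statistic $\mathrm{tr}(\hat\rho(P_0-P_1))$ has mean $\pm1$ and variance $O(1/n+r/n^{3/2})$.

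**A lower bound for bit cloning.** We rotate the input from $P_0/r$ to $P_1/r$ while keeping the receivers' measurements fixed. A reliable receiver must change its answer about as fast as someone who holds a whole copy. The receivers' total speed is controlled by a partially transposed sum of swaps, whose norm is about $r$. In the terms involving two different receivers, commutativity lets us undo the partial transpose, which lowers the relevant eigenvalue to about $\sqrt n$. These terms therefore cannot help until $n^{3/2}$ is comparable to $r$.

**The harmonic mean bound.** One would like to prove Theorem 1.2 by finding a receiver who holds no copy. However, the identity of that receiver can be in superposition, and measuring it can change the value.

We avoid this measurement. Take any decomposition $\psi=\sum_j\psi_j$ of the receivers' state, and apply the observable of receiver $j$ to $\psi_j$. On the subspace where everyone is right, the resulting sum equals $(-1)^b\psi$. We choose $\psi_j$ with weights inversely proportional to operators that describe what each receiver knows. The advantage is then bounded in terms of the *harmonic mean* of these operators, which is small as soon as one of them is very small.

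**From one secret to many.** The harmonic mean bound gives a Goldreich–Levin theorem for one secret shared by all receivers. In our application, each ciphertext has its own secret. We therefore introduce a common secret that exists only in the proof. A hybrid argument lets us label every receiver who can find it with the index of a ciphertext. Monogamy of entanglement makes repeated labels unlikely, so one of the $n+1$ receivers is left unlabeled.

### 1.2 Open problems

**The exponent.** We do not determine the optimal value for $n$ between $r^{1/19}$ and $r^{2/3}$. Is it $\frac12+o(1)$ whenever $n=o(r^{2/3})$?

**Short keys.** Can standard computational assumptions replace the random oracle in Corollary 5.1? Our reduction is information-theoretic, and we have not made it efficient.

### 1.3 Related work

Unclonable encryption originates with [Got03, BL20]. The Haar scheme, and the twirling argument that compares it with other schemes, appear in [MST21]. Unconditional $1\to2$ security is proved in [ARS26, Rag26] and extended to long messages in [BBC26]. A two-party version of the Goldreich–Levin theorem [GL89] with a common challenge is given in [CLX26]. Our use of a geometric series built from the receivers' observables is inspired by these two-party proofs.

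Earlier multi-copy results [PRV26, ÇGK+25] concern recovery of a whole random message. Bartusek and Goldin [BG26] show how to strengthen a $t\to t'$ secure scheme once one is given. We know of no earlier unconditional proof of $n\to n+1$ indistinguishability for $n\ge2$.

Combining a hybrid argument with the pigeonhole principle is standard in traitor tracing and collusion-resistant copy protection [CFN94, LLQZ22]. Our bound on the receivers' speed is in the spirit of the Gill–Massar inequality [GM00]. Lower bounds for classical shadows, where the output is classical, appear in [Sve26].

## 2 Preliminaries

We write $\preceq$ for the positive semidefinite order. Operators on one register are extended by the identity to the others.

### 2.1 Representation theory

On $(\mathbb C^r)^{\otimes n}$, let $\Pi_\lambda$ project onto the Schur–Weyl block of the Young diagram $\lambda$. Let $E_{yx}=\sum_{i=1}^n|y\rangle\langle x|_i$, which commutes with every $\Pi_\lambda$. On $\mathbb C^r\otimes(\mathbb C^r)^{\otimes n}$, define
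$$\mathsf S=\sum_{x,y}|x\rangle\langle y|\otimes E_{yx},\qquad \mathsf S^\Gamma=\sum_{x,y}|y\rangle\langle x|\otimes E_{yx}.$$

**Lemma 2.1.** *On the range of $I\otimes\Pi_\lambda$, we have $-n\preceq\mathsf S\preceq\lambda_1$ and $\mathsf S^\Gamma\preceq r+\lambda_1$.*

*Proof.* The operator $\mathsf S$ is a sum of $n$ swaps, so $\mathsf S\succeq-n$. The quadratic Casimir of $U(r)$ has eigenvalue $C(\lambda)=\sum_i\lambda_i(\lambda_i+r+1-2i)$ on the irrep $\lambda$.

Tensoring with the defining representation gives components $\lambda+e_i$, on which
$$\mathsf S=\tfrac12\big(C(\lambda+e_i)-C(\lambda)-r\big)=\lambda_i+1-i.$$
Tensoring with its dual gives components $\lambda-e_i$, on which
$$\mathsf S^\Gamma=\tfrac12\big(C(\lambda)+r-C(\lambda-e_i)\big)=\lambda_i+r-i.\qquad\square$$

Measuring $\{\Pi_\lambda\}$ on $(I/r)^{\otimes n}$ gives the RSK shape of a uniform word in $[r]^n$ (see [OW16]). Its first row is the length of the longest weakly increasing subsequence. A union bound gives, for integers $1\le a\le r$,
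$$\Pr[\lambda_1\ge a]\le\binom na\binom{r+a-1}{a}r^{-a}\le(2e^2n/a^2)^a.\tag{1}$$

### 2.2 Unbiased tomography

**Fact 2.2** ([PSW25]). *There is a measurement on $n$ copies of an unknown state $\rho$ whose Hermitian output $\hat\rho$ satisfies $\mathbb E\hat\rho=\rho$ and, for every Hermitian $O$,*
$$\mathrm{Var}[\mathrm{tr}(O\hat\rho)]\le\frac{2\,\mathrm{tr}(O^2\rho)}{n}+\frac{2\,\mathrm{tr}(O^2)}{n^{3/2}}.$$

This is the second-moment bound for the debiased Keyl algorithm, combined with the bound $2\sqrt n$ on the expected number of rows of $\lambda$.

### 2.3 Monogamy of entanglement

**Fact 2.3** ([TFKW13]). *Encode a uniform $x\in\mathbb F_2^\ell$ as the vector $|x^\beta\rangle$ of a basis $\beta$ drawn uniformly from a fixed family. A channel splits this state between two parties, who then learn $\beta$. The probability that both output $x$ is at most*

- *$\cos^{2\ell}(\pi/8)\le2^{-\ell/5}$ for the $2^\ell$ BB84 bases;*
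- *$2\cdot2^{-\ell/2}$ for a family of $2^\ell+1$ mutually unbiased bases.*

Families of the second kind exist for every $\ell$ [WF89].

### 2.4 The harmonic mean

The harmonic mean of positive definite operators is $\mathsf H(Y_1,\dots,Y_m)=m\big(\sum_jY_j^{-1}\big)^{-1}$. It satisfies [AD69]
$$\langle\psi|\mathsf H(Y_1,\dots,Y_m)|\psi\rangle=m\min_{\psi_1+\dots+\psi_m=\psi}\ \sum_j\langle\psi_j|Y_j|\psi_j\rangle.$$
It is therefore jointly concave in $(Y_1,\dots,Y_m)$.

## 3 Sample-optimal bit cloning

### 3.1 Upper bounds via unbiased tomography

**Proposition 3.1.** *Let $\rho_0,\rho_1$ have orthogonal supports of total dimension at most $R$, and set $v=2/n+2R/n^{3/2}$. The output distributions of the measurement of Fact 2.2 on $\rho_0^{\otimes n}$ and $\rho_1^{\otimes n}$ have total variation distance at least $1/(1+v)$.*

*Proof.* Let $O$ be the difference of the two support projectors, and let $\nu_b$ be the law of $\mathrm{tr}(O\hat\rho)$ on input $\rho_b^{\otimes n}$. These laws have means $\pm1$ and second moments at most $1+v$. By Cauchy–Schwarz,
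$$2=\int y\,d(\nu_0-\nu_1)(y)\le\sqrt{2(1+v)}\cdot\sqrt{2\,d_{\rm TV}(\nu_0,\nu_1)}.\qquad\square$$

For $R=2r$, a batch of $O(r^{2/3})$ copies gives distance at least $1/2$. The splitter measures $O(\log(1/\varepsilon))$ batches and sends all outcomes to every receiver. The receivers apply the same deterministic likelihood-ratio test, so all are right with probability at least $1-\varepsilon$. This proves the upper bound in Theorem 1.1.

### 3.2 Lower bounds via rotating the input

**Proposition 3.2.** *There is a universal $c>0$ such that, if $n<c\,r^{2/3}$, every strategy has error greater than $(k/10m)^2$.*

By conditioning on $P_0+P_1$, we may assume $d=2r$. Dilate the splitter to an isometry $\mathcal V$. Let $Q_j$ be the POVM element with which receiver $j$ outputs $1$; it is a function of $P_0$. The proof has five steps.

**Step 1.** We connect the two inputs. Let $(u_0,u_1)$ be a Haar-random unitary, written as two $2r\times r$ blocks, and set $P_b=u_bu_b^\dagger$. For $\theta\in[0,\pi/2]$, put $u=u_0\cos\theta+u_1\sin\theta$ and
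$$\Psi=\mathcal V\Big(r^{-1/2}\sum_{x\in[r]}u|x\rangle\otimes|x\rangle\Big)^{\otimes n}.$$
The second factors are reference registers $\mathsf A_1,\dots,\mathsf A_n$, on which $\mathcal V$ does not act. Define
$$q(\theta)=\frac1m\sum_j\mathbb E\langle\Psi|Q_j|\Psi\rangle.$$
The error of the strategy is $\varepsilon=\frac12\big(q(0)+1-q(\pi/2)\big)$.

**Step 2.** We bound $q'$ at a fixed $\theta$. The pair $(u,du/d\theta)$ is a Haar-random unitary. We may therefore write $du/d\theta=wV$, where $(u,w)$ is Haar-random in $U(2r)$ and $V$ is independent and Haar-random in $U(r)$. Condition on $(u,w)$. Then $\Psi$ is fixed and each $Q_j$ is a function of $V$. Define
$$L^j_{\alpha x}=\mathbb E_V\big[\overline{V_{\alpha x}}\,Q_j\big],\qquad J_{\alpha x}=\sum_jL^j_{\alpha x}.$$

Let $\Phi_{i\alpha}$ be the unit vector obtained by applying $\mathcal V$ when the $i$-th input is $w|\alpha\rangle$ and the other inputs are purified as before. Then
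$$\frac{d\Psi}{d\theta}=r^{-1/2}\sum_{i,\alpha,x}V_{\alpha x}\,|x\rangle_{\mathsf A_i}\otimes\Phi_{i\alpha}.$$
It follows that
$$m\,q'=2r^{-1/2}\,\mathrm{Re}\ \mathbb E_{u,w}\sum_{i,\alpha}\Big\langle\sum_x\langle x|_{\mathsf A_i}J_{\alpha x}\Psi,\ \Phi_{i\alpha}\Big\rangle.$$
Cauchy–Schwarz over the $nr$ pairs $(i,\alpha)$ gives
$$(m\,q')^2\le4n\,\mathbb E\,T,\qquad T=\sum_{\alpha,x,y}\langle J_{\alpha y}\Psi|E_{yx}|J_{\alpha x}\Psi\rangle,\tag{2}$$
where $E_{yx}$ acts on the references.

**Step 3.** We use the fact that different receivers commute. Define
$$\xi_{j\alpha}=\sum_x|x\rangle\otimes L^j_{\alpha x}\Psi,\qquad \chi_{j\alpha}=\sum_x|x\rangle\otimes(L^j_{\alpha x})^\dagger\Psi,\qquad\chi_\alpha=\sum_j\chi_{j\alpha}.$$
Expand $T$ over pairs of receivers. For $j\ne j'$, we can exchange $(L^j_{\alpha y})^\dagger$ and $L^{j'}_{\alpha x}$. This yields
$$T=\sum_{j,\alpha}\langle\xi_{j\alpha}|\mathsf S^\Gamma|\xi_{j\alpha}\rangle+\sum_\alpha\langle\chi_\alpha|\mathsf S|\chi_\alpha\rangle-\sum_{j,\alpha}\langle\chi_{j\alpha}|\mathsf S|\chi_{j\alpha}\rangle.$$

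Set $K(a)=\max\{r+a,\ ma+n\}$. We have $\|\Pi_\lambda\chi_\alpha\|^2\le m\sum_j\|\Pi_\lambda\chi_{j\alpha}\|^2$, so Lemma 2.1 gives
$$T\le\sum_\lambda K(\lambda_1)\sum_{j,\alpha}\big(\|\Pi_\lambda\xi_{j\alpha}\|^2+\|\Pi_\lambda\chi_{j\alpha}\|^2\big).\tag{3}$$

**Step 4.** The functions $1$, $\sqrt r\,V_{\alpha x}$ and $\sqrt r\,\overline{V_{\alpha x}}$ are orthonormal. Write $q_j=\mathbb E_V\langle\Psi|Q_j|\Psi\rangle$. Bessel's inequality gives
$$r\sum_\alpha\big(\|\xi_{j\alpha}\|^2+\|\chi_{j\alpha}\|^2\big)\le\mathbb E_V\|Q_j\Psi\|^2-\|\mathbb E_VQ_j\Psi\|^2\le q_j(1-q_j).$$

Let $\Lambda=\lfloor r/4n\rfloor$, let $\Pi=\sum_{\lambda_1>\Lambda}\Pi_\lambda$, and let $\gamma=\|\Pi\Psi\|^2$. Since $\Pi$ commutes with $Q_j$, the same argument applied to $\Pi\Psi$ gives
$$r\sum_\alpha\big(\|\Pi\xi_{j\alpha}\|^2+\|\Pi\chi_{j\alpha}\|^2\big)\le\gamma.$$
Insert both estimates into (2) and (3). By concavity of $y\mapsto y(1-y)$,
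$$(q')^2\le\frac{4n}{mr}\big(K(\Lambda)\,q(1-q)+K(n)\,\gamma\big).$$

For small $c$ we have $n\le r/4$, and hence
$$\frac{nK(\Lambda)}{mr}\le\max\Big\{\frac{n+1/4}m,\ \frac12\Big\}\le v:=1-\frac k{2m},\qquad\frac{nK(n)}{mr}\le2n.$$
The references are maximally mixed, and $\Lambda+1\ge\sqrt n/(4c^{3/2})$. For small enough $c$, inequality (1) therefore gives $4n\gamma\le\zeta:=1/(800n^2)$. Since $v\ge1/2$, we obtain
$$(q')^2\le4v\,(q+\zeta)(1-q+\zeta).\tag{4}$$

**Step 5.** Let $\tilde q=(q+\zeta)/(1+2\zeta)$. By (4), the derivative of $\arcsin\sqrt{\tilde q}$ is at most $\sqrt v\le1-k/4m$. Integrating over $[0,\pi/2]$ gives
$$\arcsin\sqrt{\tilde q(0)}+\arcsin\sqrt{1-\tilde q(\pi/2)}\ge\frac\pi2\cdot\frac k{4m}.$$
Using $\arcsin y\le\pi y/2$ and concavity of the square root, we get $2\sqrt{\varepsilon+\zeta}\ge k/4m$. Finally, $k/m\ge1/(2n)$, so $\zeta\le k^2/(200m^2)$. Therefore
$$\varepsilon\ge\Big(\frac1{64}-\frac1{200}\Big)\frac{k^2}{m^2}>\Big(\frac k{10m}\Big)^2.$$
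This proves Proposition 3.2, and with it Theorem 1.1. $\square$

## 4 A Goldreich–Levin theorem for coalitions

Let $m=n+1$. Let $X=(x_1,\dots,x_n)$ be a random tuple of strings in $\mathbb F_2^\ell$, and let $\tau_X$ be a state shared by $m$ receivers.

Call this ensemble *$p$-exclusive* if the following holds for every $i$ and every two distinct receivers: given $x_1,\dots,x_{i-1}$ and using local measurements, both output $x_i$ with probability at most $p$.

**Theorem 4.1.** *Let $(X,\tau_X)$ be $p$-exclusive. Draw $b\in\mathbb F_2$ and $a_1,\dots,a_n\in\mathbb F_2^\ell$ uniformly and independently, and send every receiver the same list*
$$(a_i,\ c_i)_{i\le n},\qquad c_i=\langle a_i,x_i\rangle+b.$$
*The probability that all receivers output $b$ is at most $\frac12+4(m^9p)^{1/15}$.*

### 4.1 The harmonic mean bound

**Lemma 4.2.** *Let $s$ be a random challenge with correct answer $\sigma(s)\in\{\pm1\}$. Suppose receiver $j$ measures a $\pm1$-valued observable $B_j(s)$ on its own register, and let $F_j=\mathbb E_s[\sigma(s)B_j(s)]$. Let $\eta\ge0$, and let $Y_j\succ0$ be operators on the respective registers such that*
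$$\mathbb E_s[B_j(s)Y_jB_j(s)]\preceq(1+\eta)Y_j,\qquad F_j^2\preceq Y_j.$$
*Then, on any state $\tau$ independent of $s$, all receivers are right with probability at most*
$$\frac12+\frac\eta4+\frac12\sqrt{\mathrm{tr}\big(\tau\,\mathsf H(Y_1,\dots,Y_m)\big)}.$$

*Proof.* Let $\psi$ purify $\tau$. Put $Z=\sum_jY_j^{-1}$ and $\psi_j=Y_j^{-1}Z^{-1}\psi$, so that $\sum_j\psi_j=\psi$. Define
$$v_s=\sum_jB_j(s)\psi_j.$$
Let $\Pi_s$ project onto the event that all receivers are right. Then $\Pi_s\,\sigma(s)B_j(s)=\Pi_s$ for every $j$, so $\Pi_s(\psi+\sigma(s)v_s)=2\Pi_s\psi$. Hence
$$4\|\Pi_s\psi\|^2\le1+\|v_s\|^2+2\sigma(s)\,\mathrm{Re}\langle\psi,v_s\rangle.\tag{5}$$

We first bound $\mathbb E\|v_s\|^2$. Fix $j\ne j'$, and set
$$\varphi=(Y_jY_{j'})^{-1/2}Z^{-1}\psi,\qquad\tilde B_j=Y_j^{1/2}B_j(s)Y_j^{-1/2}.$$
Then $\psi_j=Y_j^{-1/2}Y_{j'}^{1/2}\varphi$ and $\psi_{j'}=Y_j^{1/2}Y_{j'}^{-1/2}\varphi$. Operators on different registers commute, so
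$$\langle B_j\psi_j,B_{j'}\psi_{j'}\rangle=\langle\tilde B_j\varphi,\tilde B_{j'}\varphi\rangle,\qquad\langle\psi_j,\psi_{j'}\rangle=\|\varphi\|^2.$$
The first hypothesis says that $\mathbb E[\tilde B_j^\dagger\tilde B_j]\preceq1+\eta$. Cauchy–Schwarz now gives
$$\big|\mathbb E\langle B_j\psi_j,B_{j'}\psi_{j'}\rangle\big|\le(1+\eta)\langle\psi_j,\psi_{j'}\rangle.$$
This also holds for $j=j'$, because $B_j$ is unitary. Summing over all pairs gives $\mathbb E\|v_s\|^2\le1+\eta$.

For the last term of (5), the second hypothesis gives
$$\big|\mathbb E\,\sigma(s)\langle\psi,v_s\rangle\big|\le\sum_j\|F_j\psi_j\|\le\Big(m\sum_j\langle\psi_j|Y_j|\psi_j\rangle\Big)^{1/2}=\langle\psi|mZ^{-1}|\psi\rangle^{1/2}.$$
Averaging (5) over $s$ proves the lemma. $\square$

### 4.2 Proving Theorem 4.1

Adding fixed local ancillas preserves exclusivity, so we may assume that the receivers' measurements are projective. Let $g\ge1$ be an integer, let $\delta=2^{-g}$, and let $0<\eta\le1$. We choose $g$ and $\eta$ in Step 5.

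**Step 1.** We introduce a common secret. Draw $z,s\in\mathbb F_2^g$ and $R_1,\dots,R_n\in\mathbb F_2^{g\times\ell}$ uniformly and independently. Set
$$y_i=R_ix_i+z,\qquad\omega=(R_i,y_i)_{i\le n},$$
and run the game with
$$b=\langle s,z\rangle,\qquad a_i=R_i^Ts,\qquad c_i=\langle s,y_i\rangle=\langle a_i,x_i\rangle+b.$$
Conditioned on $s\ne0$, this is exactly the original game. The winning probability therefore changes by at most $\delta$. Receiver $j$ measures an observable $B_j(\omega,s)$, and the correct answer is $(-1)^{\langle s,z\rangle}$.

**Step 2.** We apply Lemma 4.2. For fixed $j$ and $\omega$, define
$$F_z=\mathbb E_s\big[(-1)^{\langle s,z\rangle}B_j(\omega,s)\big],\qquad\mathcal T(Y)=\mathbb E_s\big[B_j(\omega,s)\,Y\,B_j(\omega,s)\big],$$
$$Y_z=\delta I+\sum_{e\ge0}(1+\eta)^{-e}\,\mathcal T^e(F_z^2).$$
The map $\mathcal T$ is positive and unital, so $Y_z\succ0$, $Y_z\succeq F_z^2$ and $\mathcal T(Y_z)\preceq(1+\eta)Y_z$.

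Parseval's identity gives $\sum_zF_z^2=I$, so $\sum_zY_z=(2+1/\eta)I$. Hence the operators
$$G_j(z|\omega)=Y_z/(2+1/\eta)$$
form a POVM with outcome $z$. This POVM does not depend on $X$.

Apply Lemma 4.2 for each fixed $(X,z,\omega)$ and average. By Jensen's inequality and $2+1/\eta\le3/\eta$, the original winning probability is at most
$$\frac12+\delta+\frac\eta4+\frac12\sqrt{\frac{3h}\eta},\qquad h=\mathbb E\,\mathrm{tr}\big(\tau_X\,\mathsf H(G_1(z|\omega),\dots,G_m(z|\omega))\big).\tag{6}$$

Let $W_j=\mathbb E[G_j(z|\omega)\mid X]$, so that $0\prec W_j\preceq I$. The state $\tau_X$ depends only on $X$, so concavity of $\mathsf H$ gives
$$h\le\mathbb E\,\mathrm{tr}\big(\tau_X\,\mathsf H(W_1,\dots,W_m)\big).\tag{7}$$

**Step 3.** We run a hybrid argument for one receiver, and drop the index $j$. In hybrid $i$, the strings $y_1,\dots,y_i$ are as above, while $y_{i+1},\dots,y_n$ are uniform and independent. Let $W^{(i)}$ be the expectation of $G(z|\omega)$ in hybrid $i$, for fixed $X$. It depends only on $x_1,\dots,x_i$. We have $W^{(n)}=W$. In hybrid $0$ the secret $z$ is independent of $\omega$, so $W^{(0)}=\delta I$.

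Let $D_i=W^{(i)}-W^{(i-1)}$. For $v\in\mathbb F_2^\ell$, put
$$f_v=\delta^{-1}\,\mathbf 1[y_i=R_iv+z]-1.$$
Then $D_i$ is the expectation of $f_{x_i}G(z|\omega)$ in hybrid $i-1$. In that hybrid, each $f_v$ has squared norm $\delta^{-1}-1$. These functions are also orthogonal, because $R_i(v+v')$ is uniform when $v\ne v'$.

Apply Bessel's inequality to the vector-valued function $G(z|\omega)\varphi$, for an arbitrary vector $\varphi$, and use $G^2\preceq G$. For fixed $x_1,\dots,x_{i-1}$, this gives
$$\sum_{x_i}D_i^2\preceq\delta^{-1}W^{(i-1)}.\tag{8}$$

Now define
$$S_i=I+\frac n{\delta^2}\sum_{i'\le i}D_{i'}^2.$$
Every Hermitian $D$ satisfies $D\preceq\frac\delta{2n}I+\frac n{2\delta}D^2$. Summing this over $D_1,\dots,D_i$ gives
$$W^{(i)}\preceq2\delta S_i.\tag{9}$$

**Step 4.** We turn the hybrids into labels. Since $I=S_0\preceq S_1\preceq\dots\preceq S_n$, the operators
$$M_i=S_{i-1}^{-1}-S_i^{-1}\quad(1\le i\le n),\qquad M_\varnothing=S_n^{-1}$$
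form a POVM. The operator $M_i$ depends only on $x_1,\dots,x_i$. Operator convexity of the inverse gives
$$M_i\preceq S_{i-1}^{-1}(S_i-S_{i-1})S_{i-1}^{-1}.$$
The operator $S_{i-1}$ does not depend on $x_i$. By (8) and (9),
$$\sum_{x_i}M_i\preceq\frac n{\delta^3}\,S_{i-1}^{-1}W^{(i-1)}S_{i-1}^{-1}\preceq\frac{2n}{\delta^2}I.$$

Thus the family $(\delta^2M_i/2n)_{x_i}$ can be completed to a measurement that guesses $x_i$ given $x_1,\dots,x_{i-1}$. Restoring the index $j$, exclusivity implies that for $j\ne j'$,
$$\mathbb E\,\mathrm{tr}(\tau_X\,M_{j,i}M_{j',i})\le(2n/\delta^2)^2p.$$
If none of the $n+1$ receivers gets the label $\varnothing$, then two of them get the same label. Hence
$$\mathbb E\,\mathrm{tr}\Big(\tau_X\prod_j(I-M_{j,\varnothing})\Big)\le n\binom m2\Big(\frac{2n}{\delta^2}\Big)^2p\le\frac{2m^5p}{\delta^4}.\tag{10}$$

**Step 5.** We combine the estimates. Let $N=\sum_jM_{j,\varnothing}$. We have $W_j^{-1}\succeq I$, and (9) gives $W_j^{-1}\succeq M_{j,\varnothing}/(2\delta)$. Averaging these two bounds,
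$$\mathsf H(W_1,\dots,W_m)\preceq2m\Big(mI+\frac N{2\delta}\Big)^{-1}\preceq8m\delta I+4\prod_j(I-M_{j,\varnothing}).$$
To check the last inequality, work in a joint eigenbasis of the commuting operators $M_{j,\varnothing}$. Where $N\ge1/2$, the middle expression is at most $8m\delta$. Where $N<1/2$, it is at most $2$, and the product is at least $1-N>1/2$.

By (7) and (10),
$$h\le8m\delta+8m^5p/\delta^4.$$
Let $u=(m^9p)^{1/5}$. The theorem is trivial if $u>1/72$. Otherwise, choose $g$ so that $u/m\le\delta<2u/m$, which gives $h\le24u$. With $\eta=(72u)^{1/3}$, the bound (6) is at most
$$\tfrac12+u+\tfrac34(72u)^{1/3}\le\tfrac12+4u^{1/3}.\qquad\square$$

### 4.3 Back to projector states

*Proof of Theorem 1.2.* Dropping receivers cannot lower the value, so take $m=n+1$. We may assume that the claimed bound is less than $1$, which implies $r\ge2n^{19}$. Choose $D=2^\ell$ with $r/2n<D\le r/n$, and fix $D+1$ mutually unbiased bases of $\mathbb C^D$.

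We turn a bit-cloning strategy into a strategy for Theorem 4.1. Inside $\mathbb C^d$, fix $n$ blocks isomorphic to $\mathbb C^D\otimes\mathbb C^2$ and two spaces $T_0,T_1$ of dimension $r-nD$, all mutually orthogonal. Draw the strings $x_i$ and bases $\beta_i$ uniformly and independently.

For a unitary $U$ on $\mathbb C^d$, prepare $\tau_X$ as follows. Place $|x_i^{\beta_i}\rangle|0\rangle$ in block $i$, apply $U$, and use the result as the splitter's $i$-th input. After the split, give every receiver all the $\beta_i$.

An attacker in the game of Fact 2.3 can treat its own state as the $i$-th input and prepare the others itself. For every fixed $U$, the ensemble is therefore $p$-exclusive with
$$p=2/\sqrt D\le2\sqrt{2n/r}.$$

Given the challenge $(a_i,c_i)_i$, define subspaces of block $i$ by
$$T_{i,e}=\mathrm{span}\big\{|v^{\beta_i}\rangle|y\rangle:\ \langle a_i,v\rangle+y+c_i=e\big\},\qquad e\in\mathbb F_2.$$
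Each has dimension $D$, and $|x_i^{\beta_i}\rangle|0\rangle\in T_{i,b}$. The receivers let $P_e$ be the projector onto $U\big(T_e\oplus\bigoplus_iT_{i,e}\big)$ and run their bit-cloning measurements. By Theorem 4.1 and $m\le2n$, all are right with probability at most $\frac12+7(n^{19}/r)^{1/30}$.

Now let $U$ be Haar-random. The pair $(P_0,P_1)$ is then Haar-random and independent of $b$. Given this pair and $b$, the splitter's inputs form a uniformly random orthonormal $n$-tuple in the range of $P_b$.

In the real game, the inputs can be viewed as independent uniform unit vectors in that range. Couple the two tuples by Gram–Schmidt orthogonalization. The $i$-th vectors then have expected fidelity $1-(i-1)/r$, so the two inputs are within trace distance $n/\sqrt{2r}\le(n^{19}/r)^{1/30}$. Adding this error proves the theorem. $\square$

The random purification channel [TWZ25] converts $n$ copies of $P_b/r$ into $n$ identical copies of one random purification. Theorem 1.2 and Proposition 3.2 therefore also hold for these pure inputs, when the receivers learn only $(P_0,P_1)$. A similar use of purification appears in [BG26].

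## 5 Collusion-resistant unclonable encryption

Set
$$\ell=5\big(15(\kappa+3)+L+9\lceil\log_2(t+1)\rceil\big),\qquad\nu=\kappa+1+2\lceil\log_2t\rceil.$$

- **Key.** The key is a function $\phi$ on $\{0,1\}^\nu$ drawn from a $t$-wise independent family. Its values are triples $(\beta,A,w)$, where $\beta$ is a BB84 basis on $\ell$ qubits, $A\in\mathbb F_2^{L\times\ell}$ and $w\in\mathbb F_2^L$.
- **Encryption of $\mu$.** Draw a nonce $e\in\{0,1\}^\nu$ and a string $x\in\mathbb F_2^\ell$ uniformly, and let $(\beta,A,w)=\phi(e)$. Output $(e,\ |x^\beta\rangle,\ Ax+w+\mu)$.
- **Decryption.** Compute $\phi(e)$, measure in the basis $\beta$ to find $x$, and remove the mask $Ax+w$.

*Proof of Theorem 1.3.* Correctness, efficiency and the ciphertext length are immediate.

**Security.** The nonces are distinct except with probability $t^22^{-\nu}\le2^{-\kappa-1}$. Condition on distinct nonces. The corresponding triples are then independent and uniform. Given these triples, the receivers can use shared randomness to sample a consistent key $\phi$. We may therefore assume that each query has its own triple, revealed after the split. The adversary can then answer its non-challenge queries itself.

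Consider the $i$-th challenge $(\mu_0,\mu_1)$. We can choose the last component of its ciphertext to be a uniform string $y_i$, and define
$$w_i=y_i+A_ix_i+\mu_b$$
after the split. The splitter's whole interaction is then independent of $b$ and of the matrices $A_i$.

Choose an invertible matrix $C_i$ that maps $\mu_0+\mu_1$ to the first standard basis vector. Given the transcript, revealing $(A_i,w_i)$ is equivalent to revealing the uniform matrix $C_iA_i$ together with
$$C_i(w_i+y_i+\mu_0)=C_iA_ix_i+(b,0,\dots,0)^T.$$
The first row and first coordinate form a pair $(a_i,\langle a_i,x_i\rangle+b)$, as in Theorem 4.1.

Include in $\tau_X$ the splitter's output and, for each receiver, the transcript, the bases, and the remaining rows and coordinates. If there are fewer than $n$ challenges, add unused independent strings $x_i$. The remaining coordinates reveal $L-1$ bits about $x_i$, which two parties can guess jointly using shared randomness. By Fact 2.3, the ensemble is $p$-exclusive with $p=2^{L-\ell/5}$. Theorem 4.1 bounds the advantage by
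$$4\big((t+1)^9\,2^{L-\ell/5}\big)^{1/15}\le2^{-\kappa-1}.$$
Adding the probability of a repeated nonce proves security.

**Optimality.** Consider any perfectly correct stateless scheme with a classical key and ciphertext dimension $d$. For each key, the ciphertexts of distinct messages have orthogonal supports, so $d\ge2^L$.

The splitter requests the same challenge $t$ times, applies the measurement of Fact 2.2, and broadcasts the outcome. By Proposition 3.1, a common test gives advantage at least $1/(2+2v)$, where $v=2/t+2d/t^{3/2}$. Security forces $v\ge2^{\kappa-1}-1$. For $\kappa\ge3$, this implies $d\ge2^{\kappa-4}t^{3/2}$. Together with $d\ge2^L$, we get $\log_2d=\Omega(\kappa+L+\log t)$. $\square$

**Corollary 5.1 (Short keys from a random oracle).** *In the scheme above, let the key be a uniform $K\in\{0,1\}^{2\kappa}$, and set $\phi(e)=\mathcal O(K,e)$ for a random oracle $\mathcal O$. Suppose the splitter makes at most $q$ quantum queries to $\mathcal O$; the receivers may make any number. Then, for $n\le t$, the winning probability in the $(t,n)$-collusion game is at most $\frac12+(2q+1)2^{-\kappa}$. For $t=2^\kappa$, ciphertexts have $O(\kappa+L)$ qubits and the scheme runs in time $\mathrm{poly}(\kappa,L)$.*

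*Proof.* Give the splitter an oracle $\mathcal O'$ in which all values with prefix $K$ are resampled. Its view is then independent of $K$, so each query has expected weight $2^{-2\kappa}$ on that prefix. By the hybrid argument of [BBBV97], this change affects the winning probability by at most $2q\,2^{-\kappa}$.

In the new game, $\phi$ is a uniformly random function independent of $(\mathcal O',K)$. The receivers can reconstruct $\mathcal O$ from $\mathcal O'$, $K$ and $\phi$. The security proof of Theorem 1.3 therefore applies. $\square$
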